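\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rsym}{\mathcal{R}_{\mathrm{sym}}}
\newcommand{\Rnor}{\mathcal{R}_{\mathrm{nor}}}

\title{Linear Dynamics: Oscillation hides the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Hardt and Hardt proposed clustering time series by the eigenvalues of their hidden linear dynamics, leaving the measurement matrix unidentified. We determine what this unknown matrix costs when it is well conditioned and the state dimension $n$ is large. For symmetric dynamics, root-mean-square eigenvalue error $\epsilon$ takes a trajectory of length $n^{1-\Theta(1/\log(1/\epsilon))}$. For normal dynamics, whose modes may oscillate, it takes length $n^{1-\Theta(\epsilon)}$. The second lower bound comes from an explicit construction in which an exponentially small fraction of oscillating modes conceals the real eigenvalues of all the others.

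For symmetric dynamics we also find the exact limits of the minimax error and of the smallest separation at which clustering is possible. Both are staircases that drop at the lengths $n^{1/3},n^{1/2},n^{3/5},\dots$, with heights given by Chebyshev polynomials.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear dynamical system (LDS) explains a time series by a hidden state that evolves under a transition matrix $A$ and is read through a measurement matrix $C$. Hsu, Hardt and Hardt~\cite{hhh} showed how to estimate the eigenvalues of $A$ without recovering either matrix. They used the estimates to cluster series that were recorded by different instruments.

Their guarantees concern a fixed state dimension $n$ and a growing length $T$. Skipping identification is most attractive when $T\ll n$, since even with observed states, learning $A$ in operator norm takes $\Omega(n)$ steps~\cite{simchowitz}. \textit{How short can a trajectory be and still reveal the spectrum through an unknown measurement matrix?}

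We answer this question for stable normal dynamics and square measurement matrices with squared singular values in $[1,\kappa]$. Define $\gamma>0$ by $\cosh\gamma=(\kappa+1)/(\kappa-1)$, and let $n^{1-2/k}\ll T\ll n^{1-2/(k+1)}$ with $T\gg\log n$. As $n\to\infty$, the best possible root-mean-square eigenvalue error is
\[
\frac{\rho}{\sqrt{\cosh k\gamma}}\quad\text{for symmetric }A,
\qquad\qquad
\Theta\Big(\frac{\rho}{1+k\gamma}\Big)\quad\text{for normal }A.
\]
Here $\rho$ bounds the spectral radius. The first expression is an exact limit, and the constants in the second are universal. In both classes, however close $\kappa>1$ is to $1$, the error can tend to zero if and only if $T\ge n^{1-o(1)}$.

The error thus decays exponentially in $k$ for real spectra and only like $1/k$ for complex spectra. This gap requires both oscillation and a measurement matrix that couples the modes. If $C$ is orthogonal, both errors vanish once $T\gg\log n$. If $C^\top C$ commutes with $A$, both decay exponentially in $k$. Our construction uses the coupling to make a few oscillating modes cancel the statistical signature of many real ones.

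\textbf{Organization.}
Sec.~\ref{sec:prelim} fixes the model and introduces cycle traces. Sec.~\ref{sec:limits} states the lower bounds and the minimax theorems. Sec.~\ref{sec:estimation} gives the matching estimators and the consequences for clustering, and Sec.~\ref{sec:example} works through an example. Complete proofs are in the appendix.

\section{Related Work}

\textbf{Learning and clustering linear dynamics.}
Finite-sample identification is studied in~\cite{simchowitz,tsiamis}, and mixtures of systems in~\cite{chenpoor,bakshi}. In those mixtures, series from one component share an entire model. In~\cite{hhh} and here, they share only a spectrum. Vu, Lokhov and Vuffray~\cite{vu} learn a symmetric $A$ entrywise from $O(\log n)$ steps when state coordinates are observed directly. We know of no earlier minimax bounds for the spectrum with unknown $C$ and $T\ll n$.

\textbf{Spectra of high-dimensional time series.}
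The closest estimator is that of Namdari, Aue and Paul~\cite{namdari}, which builds on~\cite{liu}. It applies to general linear processes. Its consistency theory takes $T$ proportional to $n$, simultaneously diagonalizable coefficients, and a known support for the spectrum. For Gaussian first-order dynamics we remove these three restrictions. We also show that simultaneous diagonalizability changes the optimal error exponentially.

\textbf{Moment methods.}
Our estimators adapt to dependent data the cycle statistics of Li, Nguyen and Woodruff~\cite{lnw} and Kong and Valiant~\cite{kv}, which estimate a $k$-th spectral moment from $n^{1-2/k}$ independent samples. The Chebyshev extremal problem in our real case is the one Wu and Yang~\cite{wuyang} use for support size. Our upper bound for complex spectra uses two-dimensional Jackson smoothing, as do Musco et al.~\cite{musco}. They prove that with matrix-vector queries, normal spectra are no harder to learn than symmetric ones. We find the opposite for trajectories.

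\textbf{Indistinguishable random matrices.}
Wishart matrices become Gaussian when $T\ll n^{1/3}$~\cite{bder,jiangli}. Ch\'etelat and Wells~\cite{cw} found further transitions of the isotropic Wishart law at the exponents that appear here. Random rotation combined with moment matching gives recent lower bounds for sketching~\cite{yang} and for quantum spectra~\cite{fow}. Like Yang~\cite{yang}, we integrate along a path on which low-order terms cancel. Those works match finitely many scalar moments. We have to match noncommutative moments at all time lags simultaneously, and this is where real and complex spectra differ.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear dynamical systems}
We observe $y_1,\dots,y_T\in\R^n$ generated by
\begin{equation}\label{eq:lds}
h_t=Ah_{t-1}+\zeta_t,\qquad y_t=Ch_t+\xi_t,
\end{equation}
where $h_0\sim N(0,I)$, $\zeta_t\sim N(0,I-AA^\top)$ and $\xi_t\sim N(0,\sigma^2I)$ are independent. The state is stationary with covariance $I$. Any nonsingular stationary covariance can be brought to this form by a change of basis.

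\textbf{Assumptions.}
The constants $\rho\in(0,1)$, $\kappa>1$ and $\sigma\ge0$ are fixed and known. We call $G=C^\top C$ the \emph{gain matrix}. A pair $(A,G)$ of real square matrices is \emph{admissible} if $G$ is symmetric and
\[
AA^\top=A^\top A,\qquad \|A\|\le\rho,\qquad I\preceq G\preceq\kappa I .
\]
The \emph{normal class} consists of all systems with an admissible pair. The \emph{symmetric class} also requires $A=A^\top$, so that the state process is time-reversible. As in~\cite{hhh}, these systems are observable and have diagonal noise covariances in a suitable orthonormal basis.

Some condition like normality is needed. Take $\rho$ times the nilpotent shift and put $\rho e^{-\sqrt n}$ in the corner. This moves every eigenvalue by $\rho-o(1)$, at Kullback--Leibler cost $O(Te^{-2\sqrt n})$. It is the root-splitting effect noted in~\cite{hhh}.

\textbf{Distance and risk.}
We use the $\ell_2$ eigenvalue distance of~\cite{hhh}, optimally matched and normalized:
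\[
d(\lambda,\lambda')^2=\min_{\pi}\frac1n\sum_{i=1}^n|\lambda_i-\lambda'_{\pi(i)}|^2 .
\]
This is the Wasserstein distance $W_2$ between the empirical measures. We write $\mu_A$ for the empirical measure of the spectrum $\lambda(A)$. The minimax errors $\Rsym(n,T)$ and $\Rnor(n,T)$ are
\[
\inf_{\hat\lambda}\ \sup_{A,C}\ \big(\E\,d(\hat\lambda,\lambda(A))^2\big)^{1/2},
\]
with the supremum over the symmetric and the normal class respectively.

\textbf{Regimes.}
For a fixed integer $k\ge2$, a sequence $T=T(n)$ is in \emph{regime $k$} if
\[
T/\log n\to\infty,\qquad T/n^{1-2/k}\to\infty,\qquad T/n^{1-2/(k+1)}\to0 .
\]
Limits are taken as $n\to\infty$. Unless called universal, implied constants may depend on all fixed parameters.

\subsection{Cycle traces and Chebyshev polynomials}
Put $A^{(l)}=A^l$ for $l\ge0$ and $A^{(l)}=(A^\top)^{-l}$ for $l<0$. The noiseless output has autocovariances $\Gamma_l=CA^{(l)}C^\top$. The \emph{cycle trace of order $j$} is the array indexed by $\Z^j$ with entries
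\[
c_j(A,G)(l_1,\dots,l_j)=\tr\big(GA^{(l_1)}\cdots GA^{(l_j)}\big)=\tr(\Gamma_{l_1}\cdots\Gamma_{l_j}).
\]
It is additive under direct sums, and its $\ell_2$ norm is $O(1)$ for admissible pairs of bounded dimension. Its entries are polynomials of degree $j$ in $G$, so the first formula makes sense for complex $G$ as well. For a scalar pair, $c_j(\lambda,x)=x^jg_\lambda^{\otimes j}$, where $g_\lambda(l)=\lambda^{|l|}$. We call the scalar pair $(0,1)$ a \emph{white block}.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. With $\cosh\gamma=(\kappa+1)/(\kappa-1)$, define
\begin{equation}\label{eq:cheb}
\eta_k=\frac1{\cosh k\gamma},\qquad
q_k(x)=1-\eta_k\,\mathcal T_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).
\end{equation}
Then $q_k(0)=0$, and $|q_k-1|\le\eta_k$ on $[1,\kappa]$.

\section{Limits of learning eigenvalues without identification}\label{sec:limits}

We first reduce the statistical question to a question about cycle traces. We then solve that question for real and for complex spectra.

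\subsection{Statistical equivalence}
Let $\PP_{A,G}$ be the law of the trajectory when $C=UG^{1/2}$ and $U$ is a uniformly random orthogonal matrix. For systems built from small blocks, this law is asymptotically determined in regime $k$ by the first $k$ cycle traces.

\begin{theorem}\label{thm:equiv}
Fix $k\ge2$ and $\delta>0$, and let $T=o(n^{1-2/(k+1)})$. Let $(A,G)$ and $(A',G')$ be $n$-dimensional direct sums of copies of blocks from a list of $n^{o(1)}$ admissible pairs, each of dimension at most $2k$. Suppose that both sums contain at least $\delta n$ white blocks, and that
\[
\|c_j(A,G)-c_j(A',G')\|_2\le n^{o(1)}\qquad\text{for }j=1,\dots,k .
\]
Then $\TV(\PP_{A,G},\PP_{A',G'})\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. In outline, the random rotation leaves only the Gram matrix of the trajectory, and the cycle traces are the Taylor coefficients of its log characteristic function. The white blocks contribute an independent Wishart matrix. It smooths the law enough that a term of order $j$ costs $(T/n)^{j/2}$ per block in total variation. The unmatched terms therefore cost $n(T/n)^{(k+1)/2}\to0$.

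We apply the theorem through Le Cam's two-point argument. Every $\hat\lambda$ satisfies $d(\hat\lambda,\lambda)^2+d(\hat\lambda,\lambda')^2\ge d(\lambda,\lambda')^2/2$. Integrating against the minimum of the two laws shows that a class containing both pairs has minimax error
\begin{equation}\label{eq:lecam}
\mathcal R^2\ \ge\ \tfrac14\,d(\lambda(A),\lambda(A'))^2\,\big(1-\TV(\PP_{A,G},\PP_{A',G'})\big).
\end{equation}

\subsection{Minimax theorems for LDS eigenvalues}

\paragraph{Exact error for real spectra}
\begin{theorem}\label{thm:real}
In regime $k$, $\ \Rsym(n,T)\to\rho/\sqrt{\cosh k\gamma}$.
\end{theorem}

A mode with gain $0$ would contribute nothing to any cycle trace. Polynomial extrapolation imitates such a mode by a signed combination of gains in $[1,\kappa]$, of total weight $1/\eta_k$. Hence a fraction $\eta_k$ of the eigenvalues can move from $-\rho$ to $\rho$ unnoticed (Appendix~\ref{app:real-lower}). The polynomial $q_k$ shows that no system does worse, even if $G$ and $A$ do not commute (Appendix~\ref{app:real-upper}).

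\paragraph{Concealment by oscillating modes}
\begin{theorem}\label{thm:hide}
Let $T$ be in regime $k$, and fix an integer $r\ge11k\gamma+3$. There are admissible $n$-dimensional pairs $(A,G)$ and $(A',G')$ with
\[
\TV(\PP_{A,G},\PP_{A',G'})\to0
\qquad\text{and}\qquad
d(\lambda(A),\lambda(A'))\ge\frac{\rho}{8r}-o(1).
\]
In each pair, all but a fraction $e^{7k\gamma}2^{1-r}$ of the coordinates are scalar blocks with a real eigenvalue and gain exactly $1$.
\end{theorem}

The real eigenvalues of the two systems interlace, and their signed difference is a finite difference of order $r$. The Poisson kernel writes each real mode as an average of oscillations of modulus $\rho$. The weights depend analytically on the real eigenvalue, so the finite difference shrinks them by a factor of order $2^{-r}$. We realize what remains by small blocks of coupled rotations with \emph{complex} gain matrices. Extrapolation then replaces these by admissible gain matrices, at cost $e^{7k\gamma}$. Appendix~\ref{app:hide} has the details.

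\begin{theorem}\label{thm:complex}
In regime $k$,
\[
\frac{\rho}{176\,(1+k\gamma)}\le\liminf\Rnor(n,T)\le\limsup\Rnor(n,T)\le\frac{240\,\rho}{1+k\gamma}.
\]
\end{theorem}

The lower bound follows from Theorem~\ref{thm:hide} and~\eqref{eq:lecam} with $r=\lceil11k\gamma\rceil+3\le11(1+k\gamma)$. The upper bound is proved in Appendix~\ref{app:complex-upper}.

\paragraph{Trajectory lengths}
Let $T_{\rm sym}(n,\epsilon)$ and $T_{\rm nor}(n,\epsilon)$ be the shortest lengths with minimax error at most $\epsilon$.

\begin{corollary}\label{cor:length}
Fix $\epsilon\in(0,\rho)$ and let $n\to\infty$.
\begin{enumerate}
\item If $\gamma^{-1}\operatorname{arccosh}(\rho^2/\epsilon^2)\in(k-1,k)$ for an integer $k\ge3$, then $T_{\rm sym}=\Theta(n^{1-2/k})$.
\item If $\epsilon<\rho/(704(1+\gamma))$, then $T_{\rm nor}=n^{1-\Theta(\gamma\epsilon/\rho)}$, with universal constants in the exponent.
\end{enumerate}
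In either class, the minimax error tends to zero if and only if $\liminf\log T/\log n\ge1$.
\end{corollary}

\begin{proof}
The errors are nonincreasing in $T$, and the theorems apply along subsequences. In the first case the limiting error is above $\epsilon$ in regime $k-1$ and below $\epsilon$ in regime $k$. So no subsequence of $T_{\rm sym}/n^{1-2/k}$ tends to $0$ or to $\infty$.

In the second case put $x=\rho/(\gamma\epsilon)$. The error is eventually above $\epsilon$ in regime $\lfloor x/352\rfloor\ge2$, and below $\epsilon$ in regime $\lceil240x\rceil$. The last claim holds because the limiting errors are positive in each regime and tend to zero as $k\to\infty$.
\end{proof}

\section{Estimation of cycle traces}\label{sec:estimation}

To attain the bounds, we estimate the cycle traces of order at most $k$. Algorithm~\ref{alg:cycle} is the cycle statistic of~\cite{lnw,kv}, with lags inserted and with the sampling times kept far apart.

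\begin{algorithm}[ht]
\SetAlgoLined
Input: series $y_1,\dots,y_T$ and lags $l_1,\dots,l_j$\;
Set $g=\sqrt{T\log n}$\;
Let $\mathcal I$ be the set of integer tuples in $[g,T-g]^j$ whose entries are pairwise at least $g$ apart\;
Return $\displaystyle\frac1{n|\mathcal I|}\sum_{(t_1,\dots,t_j)\in\mathcal I}\tr\prod_{a=1}^j y_{t_a+l_a}\,y_{t_a}^\top$\;
\caption{Lagged cycle statistic}\label{alg:cycle}
\end{algorithm}

\textbf{Time complexity.}
Each summand is a product of $j$ inner products of observations. The statistic therefore takes $O(nT^2+T^j)$ operations.

\textbf{Convergence.}
After a correction for the known noise level, Algorithm~\ref{alg:cycle} gives the following guarantee (Appendix~\ref{app:cycle}).

\begin{theorem}\label{thm:cycle}
In regime $k$, for every $j\le k$ and all fixed lags, $n^{-1}c_j(A,G)(l_1,\dots,l_j)$ has an estimator whose mean squared error tends to zero uniformly over the normal class.
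\end{theorem}

\textbf{From traces to eigenvalues.}
Put $k'=\lfloor k/2\rfloor$. Because $q_k$ and $q_{k'}$ have no constant term, the quantities
\begin{equation}\label{eq:moments}
\frac1n\tr\big(q_k(G)A^a\big)
\qquad\text{and}\qquad
\frac1n\tr\big(q_{k'}(G)A^a\,q_{k'}(G)(A^\top)^b\big)
\end{equation}
are fixed linear combinations of normalized cycle traces of order at most $k$. For symmetric $A$, the first family gives the exact moments of a positive measure close to $\mu_A$. For normal $A$, the second family gives the mixed moments of $\mu_A$ only up to a small additive error, which moment inversion amplifies exponentially. Theorem~\ref{thm:hide} shows that no method avoids this loss. The loss does disappear when the gain matrix commutes with the dynamics (Appendix~\ref{app:complex-upper}).

\begin{proposition}\label{prop:commute}
In regime $k$, the minimax error over normal systems with $AG=GA$ is at most $8\rho/\sqrt{\cosh k'\gamma}+o(1)$.
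\end{proposition}

\subsection{Applications to clustering}
Consider a fixed number of independent series of length $T$, each with its own $A$ and $C$. We are promised that any two of the spectra are equal or at distance at least $\Delta>0$, and we must group the series by spectrum. Call $\Delta$ \emph{resolvable} if some procedure has worst-case error probability tending to zero. Call it \emph{unresolvable} if, already for two series, every procedure has worst-case error probability at least $1/2-o(1)$.

\begin{theorem}\label{thm:cluster}
Let $T$ be in regime $k$.
\begin{enumerate}
\item In the symmetric class, $\Delta$ is resolvable if $\Delta>\Delta_k$ and unresolvable if $\Delta<\Delta_k$, where
\[
\Delta_k=\frac{2\rho}{\cosh(k\gamma/2)} .
\]
\item In the normal class, $\Delta$ is resolvable if $\Delta>960\rho/(1+k\gamma)$ and unresolvable if $\Delta<\rho/(88(1+k\gamma))$.
\end{enumerate}
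\end{theorem}

See Appendix~\ref{app:cluster}. The lower bounds cover all procedures, including those that never estimate an eigenvalue. They remain valid if only some output channels are recorded.

\section{Example}\label{sec:example}

Let $\kappa=3$, so that $\cosh\gamma=2$. The gain lists $(1,1,1,3)$ and $(2,2,2)$ have the same sum and the same sum of squares. Give the first four modes eigenvalue $-\rho$ and the other three eigenvalue $\rho$. Repeat this pattern, and add a small fixed fraction of white blocks. Replacing $A$ by $-A$ preserves the cycle traces of orders one and two, yet it moves about a seventh of the spectrum by $2\rho$. By Theorem~\ref{thm:equiv}, the change cannot be detected when $T\ll n^{1/3}$. This gives the error in the first row of Table~\ref{tab:stairs}.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Regime & Length & $\lim\Rsym^2/\rho^2$ & $\Delta_k^2/\rho^2$\\
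\midrule
2 & $\log n\ll T\ll n^{1/3}$ & $1/7$ & $1$\\
3 & $n^{1/3}\ll T\ll n^{1/2}$ & $1/26$ & $8/27$\\
4 & $n^{1/2}\ll T\ll n^{3/5}$ & $1/97$ & $4/49$\\
5 & $n^{3/5}\ll T\ll n^{2/3}$ & $1/362$ & $8/363$\\
\bottomrule
\end{tabular}
\caption{Exact limits for symmetric dynamics with $\kappa=3$.}\label{tab:stairs}
\end{table}

\section{Conclusion}
Through a well-conditioned measurement matrix, a normal spectrum can be learned to any fixed accuracy from a trajectory polynomially shorter than the dimension. The saving in the exponent has order $1/\log(1/\epsilon)$ for real spectra and only order $\epsilon$ once a few modes may oscillate.

Our results hold $k$ fixed as $n$ grows, and our upper bounds use all $n$ output channels. We have not determined the sharp constant for normal dynamics, or the exact error for symmetric dynamics at the transition lengths $T\asymp n^{1-2/k}$.

\appendix

\section{Proof of statistical equivalence}\label{app:equiv}

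\subsection{Preliminaries}

\paragraph{Reduction to Gram matrices}
Let $Z=G^{1/2}[h_1,\dots,h_T]$. The data are $UZ$ plus independent noise. Given $Z$, the law of $UZ$ depends only on the $T\times T$ matrix $X=Z^\top Z$. By data processing, it suffices to compare the two laws of $X$. For a direct sum, $X$ is the sum of the independent Gram matrices of the blocks.

\paragraph{Transforms}
The \emph{transform} of a finite signed measure on real symmetric $T\times T$ matrices is the integral of $e^{\tr(\theta X)/2}$, viewed as a function of a purely imaginary symmetric matrix $\theta$. For a transform $f$, let $\|f\|_*$ be the total variation norm of its measure. Products of transforms correspond to convolutions, so $\|ff'\|_*\le\|f\|_*\|f'\|_*$. Probability measures have norm $1$.

\begin{lemma}\label{lem:smooth}
Let $w$ be the transform of a standard $T\times T$ Wishart matrix with $N\ge2T+6$ degrees of freedom. Let $F(\theta)=\sum F_{a_1b_1\cdots a_jb_j}\theta_{a_1b_1}\cdots\theta_{a_jb_j}$ have a real coefficient array with Euclidean norm $\|F\|_2$. Then
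\[
\|Fw^j\|_*\le(8/N)^{j/2}\|F\|_2 .
\]
\end{lemma}

\begin{proof}
Let $W$ be the Wishart matrix and put $S=I-(N-T-1)W^{-1}$. The first two inverse Wishart moments~\cite{rosen} state that $\E S=0$ and that, for real symmetric $B$,
\[
\E(\tr BS)^2=\frac{2(\tr B)^2+2(N-T-1)\|B\|_F^2}{(N-T)(N-T-3)} .
\]
Since $(\tr B)^2\le T\|B\|_F^2$, this is at most $8\|B\|_F^2/N$. So $S$, as a vector in $\R^{T^2}$, has a second-moment matrix of norm at most $8/N$.

For small real symmetric $\theta$, tilting by $e^{\tr(\theta W)/2}$ gives the Wishart law with scale $(I-\theta)^{-1}$. Under that law $(N-T-1)W^{-1}$ has mean $I-\theta$. Hence $\E[Se^{\tr(\theta W)/2}]=\theta\,w(\theta)$, and the identity extends to imaginary $\theta$ by analyticity. With independent copies of $(W,S)$,
\[
F(\theta)w(\theta)^j=\E\big[\langle F,S_1\otimes\cdots\otimes S_j\rangle\,e^{\tr\theta(W_1+\dots+W_j)/2}\big].
\]
The norm of this transform is at most $\E|\langle F,S_1\otimes\cdots\otimes S_j\rangle|$. Cauchy--Schwarz and independence give the claim.
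\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

Put $\varepsilon=\sqrt{T/n}$. The hypothesis on $T$ says that $n\varepsilon^{k+1}\to0$. Let $m=2k+2$, $N=\lfloor\delta n/((k+2)m)\rfloor$ and $\psi=w^m$. Set aside $(k+2)mN$ white blocks from each system. Their Gram matrix has transform $\psi^{k+2}$.

Let $n_\tau$ and $n'_\tau$ be the remaining multiplicities of block $\tau$, and let $\phi_\tau$ be the transform of its Gram matrix. We must show that
\begin{equation}\label{eq:goal}
\Big\|\Big(\prod_\tau\phi_\tau^{n'_\tau}-\prod_\tau\phi_\tau^{n_\tau}\Big)\psi^{k+2}\Big\|_*\to0 .
\end{equation}

\paragraph{One block}
Let $z=(z_1,\dots,z_T)$ stack the vectors $G_\tau^{1/2}h_t$ of one block. Its covariance $\Sigma$ has blocks $\Sigma_{st}=G_\tau^{1/2}A_\tau^{(s-t)}G_\tau^{1/2}$, of norm at most $\kappa\rho^{|s-t|}$. With $\vartheta=\theta\otimes I$,
\[
\phi_\tau(\theta)=\E e^{z^\top\vartheta z/2}=\det(I-\Sigma\vartheta)^{-1/2}.
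\]
Define
\[
K_{\tau,j}(\theta)=\frac1{2j}\tr(\Sigma\vartheta)^j
=\frac1{2j}\sum_{s,t\in[T]^j}c_j(A_\tau,G_\tau)(s-t)\;\theta_{t_1s_2}\theta_{t_2s_3}\cdots\theta_{t_js_1}.
\]
Each lag vector $s-t$ occurs at most $T^j$ times. For $j\le m$ and real numbers $a_\tau$, Lemma~\ref{lem:smooth} therefore gives
\begin{equation}\label{eq:K}
\Big\|\sum_\tau a_\tau K_{\tau,j}\,\psi\Big\|_*\le O(\varepsilon^j)\,\Big\|\sum_\tau a_\tau c_j(A_\tau,G_\tau)\Big\|_2 .
\end{equation}
In particular $\|K_{\tau,j}\psi\|_*=O(\varepsilon^j)$.

For $u\in[0,1]$, differentiate the determinant and expand the resolvent to finite order. Using $\E[zz^\top e^{uz^\top\vartheta z/2}]=(I-u\Sigma\vartheta)^{-1}\Sigma\,\phi_\tau(u\theta)$ for the remainder, we get
\begin{align*}
\frac{d}{du}\phi_\tau(u\theta)
&=\tfrac12\tr\big[(I-u\Sigma\vartheta)^{-1}\Sigma\vartheta\big]\,\phi_\tau(u\theta)\\
&=\sum_{j=1}^{m-1}ju^{j-1}K_{\tau,j}(\theta)\,\phi_\tau(u\theta)
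+\frac{u^{m-1}}2\,\E\big[z^\top\vartheta(\Sigma\vartheta)^{m-1}z\;e^{uz^\top\vartheta z/2}\big].
\end{align*}
Fix $z$. The exponential is then the transform of a point mass. The factor before it is a form of degree $m$ in $\theta$, with coefficients
\[
z_{t_0}^\top\Sigma_{s_1t_1}\cdots\Sigma_{s_{m-1}t_{m-1}}z_{s_m}.
\]
This array has norm at most $\|z\|^2\,O(T^{(m-1)/2})$, and $\E\|z\|^2=O(T)$. By Lemma~\ref{lem:smooth}, the remainder multiplied by $\psi$ has norm $O(\sqrt T\varepsilon^{2k+2})$. This is $O(\varepsilon^{k+1})$ because $\sqrt T\varepsilon^{k+1}\le n\varepsilon^{k+1}\to0$. Absorbing the terms with $j>k$ by~\eqref{eq:K}, we obtain, uniformly in $\tau$ and $u$,
\begin{equation}\label{eq:oneblock}
\frac{d}{du}\phi_\tau(u\theta)=\sum_{j=1}^kju^{j-1}K_{\tau,j}(\theta)\,\phi_\tau(u\theta)+r_{\tau,u}(\theta),
\qquad\|r_{\tau,u}\psi\|_*=O(\varepsilon^{k+1}).
\end{equation}

\paragraph{A path between the systems}
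For $s\in[0,1]$, let $x_\tau=(1-s)n_\tau+sn'_\tau$ and $u_\tau=x_\tau-\lfloor x_\tau\rfloor$. Put
\[
\Phi_s(\theta)=\prod_\tau\phi_\tau(\theta)^{\lfloor x_\tau\rfloor}\phi_\tau(u_\tau\theta),
\qquad
P_s=\sum_\tau\sum_{j=1}^k\big(\lfloor x_\tau\rfloor+u_\tau^j-n_\tau\big)K_{\tau,j}.
\]
Both are continuous and piecewise smooth in $s$. Each $\Phi_s$ is the transform of a probability measure, $\Phi_0$ and $\Phi_1$ are the products in~\eqref{eq:goal}, and $P_0=0$. Since $\sum_\tau|n'_\tau-n_\tau|\le2n$, the product rule with \eqref{eq:K} and~\eqref{eq:oneblock} gives
\[
\dot\Phi_s=\dot P_s\Phi_s+R_s,\qquad
\|R_s\psi\|_*=O(n\varepsilon^{k+1}),\qquad
\|\dot P_s\psi\|_*=O(n\varepsilon).
\]
Although $\dot P_s$ may be large, $P_s$ stays small. Its coefficient of $K_{\tau,j}$ equals $s(n'_\tau-n_\tau)+(u_\tau^j-u_\tau)$. Apply~\eqref{eq:K} to both parts, using the matching hypothesis for the first and the length of the list for the second. This gives
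\[
\sup_s\|P_s\psi\|_*\le\beta,\qquad\text{where }\beta=n^{o(1)}\varepsilon .
\]
Here $\beta\to0$, because $\varepsilon\le n^{-1/(k+1)}$ for large $n$.

\paragraph{A truncated integrating factor}
Let $\mathcal E(x)=\sum_{i=0}^{k+1}(-x)^i/i!$. Then
\[
\frac{d}{ds}\big[\mathcal E(P_s)\Phi_s\big]=\mathcal E(P_s)R_s+\frac{(-P_s)^{k+1}}{(k+1)!}\,\dot P_s\Phi_s .
\]
Each term on the right has at most $k+2$ factors among $P_s$, $\dot P_s$ and $R_s$. Multiply by $\psi^{k+2}$, give each such factor its own copy of $\psi$, and integrate over $s$. We obtain
\[
\big\|(\mathcal E(P_1)\Phi_1-\Phi_0)\psi^{k+2}\big\|_*\le e^\beta\,O(n\varepsilon^{k+1})+O(n\varepsilon\beta^{k+1}).
\]
The right side tends to zero, since $n\varepsilon\beta^{k+1}=n\varepsilon^{k+1}\cdot n^{o(1)}\varepsilon$. Finally, $\|(\mathcal E(P_1)-1)\Phi_1\psi^{k+2}\|_*\le e^\beta-1\to0$. This proves~\eqref{eq:goal}. \qed

\section{Constructions for the lower bounds}

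For a real number $a$, write $a^\pm=\max(\pm a,0)$.

\subsection{Real spectra}\label{app:real-lower}

Write $\eta=\eta_k$ and $\mu_p=p\,\delta_\rho+(1-p)\,\delta_{-\rho}$, where $\delta_x$ is the point mass at $x$.

\begin{lemma}\label{lem:flip}
Let $p,t,\delta\in(0,1)$ satisfy $t(1-\eta)\le2\eta p$ and $t(1+\eta)\le2\eta(1-p)$. In regime $k$, there are diagonal admissible pairs with $\TV(\PP_{A,G},\PP_{A',G'})\to0$ and
\[
\mu_A\to(1-\delta)\mu_p+\delta\cdot\delta_0,\qquad
\mu_{A'}\to(1-\delta)\mu_{p+t}+\delta\cdot\delta_0 .
\]
They also satisfy $\TV(\PP_{-A,G},\PP_{-A',G'})\to0$. If $p=1/2$, then $A$ and $-A$ have the same spectrum.
\end{lemma}

\begin{proof}
Let $x_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos(i\pi/k)$ for $0\le i\le k$. The Lagrange weights $a_i=\prod_{j\ne i}x_j/(x_j-x_i)$ have signs $(-1)^i$, and $\sum_ia_if(x_i)=f(0)$ whenever $\deg f\le k$. Take $f=1$, $f=x^j$ and $f=1-q_k$. The last of these equals $(-1)^i\eta$ at $x_i$, so
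\[
\sum_ia_i=1,\qquad\sum_ia_ix_i^j=0\quad(1\le j\le k),\qquad\sum_i|a_i|=1/\eta .
\]
Thus $\sum_ia_i^\pm=(1\pm\eta)/(2\eta)$.

Let $A$ have $\lfloor(1-\delta)pn\rfloor$ eigenvalues $\rho$ and $\lfloor(1-\delta)(1-p)n\rfloor$ eigenvalues $-\rho$. Fill the remaining coordinates with white blocks. Put $n_i^\pm=\lfloor(1-\delta)tna_i^\pm\rfloor$. For each $i$, select $n_i^-$ modes at $\rho$ and $n_i^+$ modes at $-\rho$, and give them gain $x_i$. The hypotheses on $p$ and $t$ allow these selections to be disjoint. All other modes get gain $1$.

Let $G'=G$, and obtain $A'$ by changing the sign of every selected eigenvalue. The spectra are as claimed, and for $j\le k$,
\[
c_j(A',G')-c_j(A,G)=\sum_i(n_i^+-n_i^-)\,x_i^j\,\big(g_\rho^{\otimes j}-g_{-\rho}^{\otimes j}\big).
\]
Only the rounding errors survive in this sum, so its norm is $O(1)$. Theorem~\ref{thm:equiv} applies. It applies in the same way after negating $A$ and $A'$.
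\end{proof}

\paragraph{Lower bound in Theorem~\ref{thm:real}}
Take $p=(1-\eta)/2$ and $t=\eta$. Then $W_2(\mu_p,\mu_{p+t})^2=4\rho^2\eta$. Apply~\eqref{eq:lecam}, let $n\to\infty$, and then let $\delta\to0$. This gives $\liminf\Rsym^2\ge\rho^2\eta$. \qed

\subsection{Complex gain matrices}

\begin{lemma}\label{lem:extrap}
Let $H=H^\top$ be a complex matrix with $\|H\|\le24$. There are at most $4k+1$ real symmetric matrices $G_m$ with $I\preceq G_m\preceq\kappa I$, and complex numbers $\beta_m$ with $\sum_m|\beta_m|=e^{7k\gamma}$, such that
\[
F(H)=\sum_m\beta_mF(G_m)
\]
for every polynomial $F$ of degree at most $k$ in the matrix entries.
\end{lemma}

\begin{proof}
Put $\kappa_\pm=(\kappa\pm1)/2$ and $y=7\gamma$. Write $H=H_1+\ii H_2$, where $H_1$ and $H_2$ are real symmetric with norm at most $24$. Define
\[
G(\varphi)=\kappa_+I+\frac{\cos\varphi}{\cosh y}(H_1-\kappa_+I)+\frac{\sin\varphi}{\sinh y}H_2,
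\qquad\text{so that }G(\ii y)=H .
\]
We claim that for real $\varphi$,
\[
\frac{\|G(\varphi)-\kappa_+I\|^2}{\kappa_-^2}\le\frac{(1+25/\kappa_-)^2}{\cosh^2y}+\frac{(24/\kappa_-)^2}{\sinh^2y}\le1 .
\]
The first inequality is Cauchy--Schwarz. The second says that the point $(1+25/\kappa_-,\,24/\kappa_-)$ lies in the ellipse with foci $(\pm1,0)$ and major semi-axis $\cosh y$. Its distances to the foci sum to at most
\[
2+98/\kappa_-=2+98(\cosh\gamma-1)\le2\cosh7\gamma,
\]
where the last step compares power series. The claim follows, so $I\preceq G(\varphi)\preceq\kappa I$ for real $\varphi$.

We can write $e^{\ii k\varphi}F(G(\varphi))=f(e^{\ii\varphi})$ for a polynomial $f$ of degree at most $2k$. Then $F(H)=e^{ky}f(e^{-y})$. By the Poisson formula, $f(e^{-y})$ is the mean of $f$ under a probability measure on the unit circle that does not depend on $f$. By Carath\'eodory's theorem in $\mathbb C^{2k}$, a probability measure with at most $4k+1$ atoms has the same moments up to order $2k$. If it puts mass $p_m$ at $e^{\ii\varphi_m}$, take $G_m=G(\varphi_m)$ and $\beta_m=e^{ky}p_me^{\ii k\varphi_m}$.
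\end{proof}

\subsection{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

For $0\le i\le r$, put
\[
u_i=-\frac14+\frac{i}{2r},\qquad b_i=(-1)^i\,2^{-r}\binom ri .
\]
Then $\sum_i|b_i|=1$. The sum $\sum_ib_iu_i^m$ vanishes for $0\le m<r$, and its modulus is at most $4^{-m}$ for all $m$. We will cancel the arrays
\[
B_j=\sum_ib_i\,c_j(\rho u_i,1)=\sum_ib_i\,g_{\rho u_i}^{\otimes j},\qquad j=1,\dots,k,
\]
using oscillating blocks of small total weight.

\paragraph{Step 1: expansion in oscillations}
Let $M=\lceil\log^2n\rceil$. For $p\in[M]$, put $\alpha_p=2\pi p/M$ and
\[
f_p(l)=\rho^{|l|}\cos l\alpha_p,\qquad
\pi_p(u)=\frac1M\sum_{m\in\Z}u^{|m|}\cos m\alpha_p .
\]
By discrete orthogonality, $\sum_p\pi_p(u)f_p(l)=\rho^{|l|}\sum_{m\equiv l\,(M)}u^{|m|}$. The term $m=l$ is $g_{\rho u}(l)$, and every other term has $|l|+|m|\ge M$. So for $|u|\le1/4$,
\[
\Big\|\sum_p\pi_p(u)f_p-g_{\rho u}\Big\|_1\le\sum_{|l|+|m|\ge M}\max(\rho,1/4)^{|l|+|m|}=o(1/n).
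\]
Consequently $\|B_j-\tilde B_j\|_2=o(1/n)$, where
\[
\tilde B_j=\sum_{\mathbf p\in[M]^j}s_{\mathbf p}\,f_{p_1}\otimes\cdots\otimes f_{p_j},
\qquad
s_{\mathbf p}=\sum_ib_i\prod_{a=1}^j\pi_{p_a}(u_i).
\]
The coefficient $s_{\mathbf p}$ is real and symmetric in $p_1,\dots,p_j$. The function $\prod_a\pi_{p_a}(u)$ is analytic in the unit disc and bounded by $(3/M)^j$ for $|u|\le1/2$. By Cauchy's estimate, its $m$-th Taylor coefficient has modulus at most $(3/M)^j2^m$. Therefore
\begin{equation}\label{eq:small}
\sum_{\mathbf p\in[M]^j}|s_{\mathbf p}|\le3^j\sum_{m\ge r}2^m4^{-m}=3^j\,2^{1-r}.
\end{equation}

\paragraph{Step 2: isolating one order}
Fix $j\le k$ and $\mathbf p\in[M]^j$. Let $A_{\mathbf p}$ be $\rho$ times the direct sum of the plane rotations by $\alpha_{p_1},\dots,\alpha_{p_j}$. It is a real normal matrix of dimension $2j$.

Let $\Omega$ be the set of $(k+1)$-th roots of unity. For $\omega\in\Omega^j$, let $v_\omega\in\mathbb C^{2j}$ have component $(\sqrt{24\omega_a/j},\,0)$ in the $a$-th plane, with either square root. Put $H_\omega=v_\omega v_\omega^\top$, so that $\|H_\omega\|=24$. Since $v_\omega^\top A_{\mathbf p}^{(l)}v_\omega=\frac{24}j\sum_a\omega_af_{p_a}(l)$,
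\[
c_i(A_{\mathbf p},H_\omega)=\Big(\frac{24}j\sum_{a=1}^j\omega_af_{p_a}\Big)^{\otimes i}.
\]
Multiply by $\overline{\omega_1\cdots\omega_j}$ and average over $\omega$. For $i\le k$, a monomial $\prod_a\omega_a^{m_a}$ has $0\le m_a\le k$, so it survives only if every $m_a$ equals $1$. The average is therefore zero for $i\ne j$. For $i=j$, it is $(24/j)^j$ times the sum of the $j!$ reorderings of $f_{p_1}\otimes\cdots\otimes f_{p_j}$.

Give the pair $(A_{\mathbf p},H_\omega)$ the weight
\[
s_{\mathbf p}\,\frac{(j/24)^j}{j!}\,\frac{\overline{\omega_1\cdots\omega_j}}{(k+1)^j},
\]
and sum over all $j\le k$, $\mathbf p$ and $\omega$. By the symmetry of $s_{\mathbf p}$, the weighted sum of the cycle traces of order $i$ is exactly $\tilde B_i$, for each $1\le i\le k$. For each $\mathbf p$, the weights sum to zero. By~\eqref{eq:small} and $j^j/j!\le e^j$, the sum of the absolute weights multiplied by the dimensions is at most
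\[
\sum_{j\ge1}2j\,(3e/24)^j\,2^{1-r}\le2^{1-r}\sum_{j\ge1}2j\,2^{-j}=2^{3-r}.
\]

\paragraph{Step 3: admissible gains}
Replace each $H_\omega$ using Lemma~\ref{lem:extrap}. Taking $F=1$ there shows that the weights for each $\mathbf p$ still sum to zero. All pairs are now real, as is each $\tilde B_j$, so we may replace the weights by their real parts.

We obtain $O(M^k)$ admissible pairs $(A_\tau,G_\tau)$, with dimensions $d_\tau\le2k$ and real weights $w_\tau$, such that
\[
\sum_\tau w_\tau c_j(A_\tau,G_\tau)=\tilde B_j\quad(1\le j\le k),
\qquad
\sum_\tau|w_\tau|d_\tau\le e^{7k\gamma}2^{3-r}\le1 .
\]
The last inequality uses $e^7<2^{11}$ and $r\ge11k\gamma+3$. The weights attached to each transition matrix $A_{\mathbf p}$ sum to zero.

\paragraph{Step 4: the two systems}
Extend the list by the scalar pairs $(\rho u_i,1)$, with weights $-b_i$. For the extended list,
\[
\Big\|\sum_\tau w_\tau c_j(A_\tau,G_\tau)\Big\|_2=o(1/n),
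\qquad
\sum_\tau w_\tau^+d_\tau=\sum_\tau w_\tau^-d_\tau\le1 .
\]
Let $(A,G)$ contain $\lfloor nw_\tau^-/2\rfloor$ copies of pair $\tau$, and let $(A',G')$ contain $\lfloor nw_\tau^+/2\rfloor$ copies. Fill both up to dimension $n$ with white blocks. Each receives at least $n/2$ white blocks, and the two counts differ by $O(M^k)$.

The cycle traces of orders $1,\dots,k$ thus differ by $O(M^k)=n^{o(1)}$, and Theorem~\ref{thm:equiv} gives $\TV\to0$. In each system the rotation blocks occupy at most $\frac n4e^{7k\gamma}2^{3-r}$ coordinates, as claimed.

The eigenvalues of the rotation blocks cancel up to rounding. So, in total variation norm,
\[
\mu_A-\mu_{A'}=\frac12\sum_ib_i\,\delta_{\rho u_i}+o(1).
\]
The points $\rho u_i$ have spacing $\rho/(2r)$. There is therefore a bounded $1$-Lipschitz function of the real part with value $(-1)^i\rho/(4r)$ at $\rho u_i$. Integrating it gives
\[
d(\lambda(A),\lambda(A'))\ge W_1(\mu_A,\mu_{A'})\ge\frac{\rho}{8r}-o(1).
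\]
This completes the proof. \qed

\section{Proofs for the estimators}

\subsection{Cycle traces}\label{app:cycle}

We use two facts about centered jointly Gaussian variables~\cite[Ch.~3]{janson}. First, their product is a sum over partial pairings. Each term is the product of the covariances of the pairs, times the Wick product of the unpaired variables. Second, the covariance of two Wick products of degree $m$ is the permanent of the cross-covariances. It follows that a Wick polynomial of degree $m$ with coefficient array $F$, in a vector with covariance $\Sigma$, has second moment at most $m!\,\|\Sigma\|^m\|F\|_2^2$.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $\tilde\Gamma_l=\E y_{t+l}y_t^\top=\Gamma_l+\sigma^2\mathbf 1_{l=0}I$. The target is a fixed linear combination of $1$ and of normalized traces of products of at most $j$ matrices $\tilde\Gamma_l$. So it suffices to show that Algorithm~\ref{alg:cycle} estimates $n^{-1}\tr(\tilde\Gamma_{l_1}\cdots\tilde\Gamma_{l_j})$.

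We have $\|\tilde\Gamma_l\|\le(\kappa+\sigma^2)\rho^{|l|}$, so the covariance of the whole trajectory has norm $O(1)$. Also $g/\log n\to\infty$ and $g/T\to0$, so $|\mathcal I|\sim T^j$.

Each summand of the statistic is a sum of $n^j$ monomials. Expand them over partial pairings. A pairing that joins two different factors $y_{t_a+l_a}y_{t_a}^\top$ contains a covariance of size $O(\rho^g)$. All such pairings together contribute $O(n^j\rho^g)=o(1)$ in $L^2$.

The remaining pairings are indexed by the set $J\subseteq[j]$ of factors left unpaired. The term $J=\emptyset$ is the desired trace. If $|J|=s\ge1$, the term is the Wick polynomial
\[
\frac1{n|\mathcal I|}\sum_{t\in\mathcal I}\ {:}\prod_{a\in J}y_{t_a}^\top M_a\,y_{t_{a'}+l_{a'}}{:}\ .
\]
Here $a'$ is the cyclic successor of $a$ in $J$, and $M_a$ is the product of the matrices $\tilde\Gamma_{l_b}$ between them. Thus $\|M_a\|_F^2=O(n)$. There are at most $T^s$ values of $(t_a)_{a\in J}$, and each has at most $T^{j-s}$ extensions in $\mathcal I$. The squared norm of the coefficient array is therefore at most
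\[
T^s\Big(\frac{T^{j-s}}{n|\mathcal I|}\Big)^2O(n^s)=O\big((n^{1-2/s}/T)^s\big).
\]
This tends to zero for $s\le k$, and all bounds are uniform over the class.
\end{proof}

\subsection{Real spectra}\label{app:real-upper}

\begin{lemma}\label{lem:fit}
Let $\mathcal M$ be the set of positive measures of mass at most $4$ on a fixed compact subset of $\mathbb C$, with a metric for weak convergence. Suppose each system determines a measure $\nu\in\mathcal M$, and each moment $\int z^a\bar z^b\,d\nu$ has a uniformly consistent estimator. Then so does $\nu$.
\end{lemma}

\begin{proof}
The space $\mathcal M$ is compact, and moments separate its points by Stone--Weierstrass. So for each $\epsilon>0$ there are $L$ and $\delta>0$ with the following property: measures whose moments of degree at most $L$ agree within $2\delta$ are within distance $\epsilon$. From a fine finite net of $\mathcal M$, output a measure that fits these estimated moments within $\delta$. With probability tending to one uniformly, such a measure exists and is within $\epsilon$ of $\nu$. Now let $\epsilon\to0$ slowly with $n$.
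\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:real}}
Write $\eta=\eta_k$. Let $e_i$ be orthonormal eigenvectors of $A$, and put
\[
\nu=\frac1n\sum_i\big(e_i^\top q_k(G)e_i\big)\,\delta_{\lambda_i}.
\]
Since $\|q_k(G)-I\|\le\eta$,
\begin{equation}\label{eq:sandwich}
(1-\eta)\mu_A\le\nu\le(1+\eta)\mu_A .
\end{equation}
The moments of $\nu$ are the first family in~\eqref{eq:moments}. By Theorem~\ref{thm:cycle} and Lemma~\ref{lem:fit}, $\nu$ has a uniformly consistent estimator $\hat\nu$ supported on $[-\rho,\rho]$.

Let $F$ be the distribution function of $\mu_A$, and put $H_\nu(x)=\nu[-\rho,x]+(1-\nu[-\rho,\rho])/2$. By~\eqref{eq:sandwich},
\[
|F(x)-H_\nu(x)|=\tfrac12\big|(\mu_A-\nu)[-\rho,x]-(\mu_A-\nu)(x,\rho]\big|\le\eta/2 .
\]
For $u\in(0,1)$, define
\[
Q_\nu^\pm(u)=-\rho+\int_{-\rho}^\rho\mathbf 1\{H_\nu(x)<u\pm\eta/2\}\,dx,
\qquad
m_\nu=\frac{Q_\nu^++Q_\nu^-}2 .
\]
The quantile function $Q(u)=-\rho+\int_{-\rho}^\rho\mathbf 1\{F(x)<u\}\,dx$ of $\mu_A$ lies between $Q_\nu^-$ and $Q_\nu^+$. Their difference is at most $2\rho$, and by Fubini its integral is at most $2\rho\eta$. Hence
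\[
\int_0^1(m_\nu-Q)^2\le\frac14\int_0^1(Q_\nu^+-Q_\nu^-)^2\le\rho^2\eta .
\]

Fubini also gives $\|m_{\hat\nu}-m_\nu\|_{L^1}\le\|H_{\hat\nu}-H_\nu\|_{L^1}$. The map $\nu\mapsto H_\nu\in L^1$ is continuous on the compact space $\mathcal M$, and $|m_\nu|\le\rho$. So $\E\|m_{\hat\nu}-m_\nu\|_{L^2}^2\to0$ uniformly.

Let $\hat\lambda_i$ be the average of $m_{\hat\nu}$ over $((i-1)/n,i/n)$. On this interval $Q$ equals the $i$-th smallest eigenvalue. By Jensen's inequality, $d(\hat\lambda,\lambda(A))\le\|m_{\hat\nu}-Q\|_{L^2}$. Thus $\limsup\Rsym^2\le\rho^2\eta$. \qed

\subsection{Complex spectra}\label{app:complex-upper}

\paragraph{Upper bound in Theorem~\ref{thm:complex}}
Let $\mu$ be the empirical measure of the eigenvalues of $A/\rho$. Put $L=\lfloor k\gamma/12\rfloor$ and $\eta=\eta_{k'}$. Since $k'\ge k/3$, we have $\eta\le2e^{-k\gamma/3}$.

The matrix $A$ is normal and $\|q_{k'}(G)-I\|\le\eta$. So the second quantity in~\eqref{eq:moments}, divided by $\rho^{a+b}$, is within $2\eta+\eta^2\le3\eta$ of $\int z^a\bar z^b\,d\mu$. Estimate it for all $a+b\le2L$. Choose $n$ points in the unit disc whose empirical measure $\hat\mu$ fits all these estimates with error less than $4\eta$, and return these points multiplied by $\rho$. If there are no such points, return zeros.

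With probability tending to one uniformly, $\mu$ itself qualifies. On that event, the moments of $\mu$ and $\hat\mu$ of degree at most $2L$ agree within $8\eta$. We now bound $W_2(\mu,\hat\mu)$ on this event.

There is an even probability density $J$ on the circle that is a trigonometric polynomial of degree at most $L$, and under which the cosine has mean $\cos(\pi/(L+2))$. This is the Jackson kernel of~\cite{kpm}. Given a point $(x,y)\in[-1,1]^2$, write $x=\cos\varphi_1$ and $y=\cos\varphi_2$, with independent random signs for the two angles. Add an independent sample from $J$ to each angle, and take cosines again. The mean squared displacement is at most
\[
2\big(2-2\cos(\pi/(L+2))\big)\le2\pi^2/(L+2)^2 .
\]
If $(x,y)\sim\mu$, the perturbed angles have the following density with respect to the uniform probability measure:
\[
\sum_{|a|,|b|\le L}\hat J_a\hat J_b\,e^{\ii(a\varphi_1+b\varphi_2)}\int\mathcal T_{|a|}(x)\,\mathcal T_{|b|}(y)\,d\mu,
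\qquad|\hat J_a|\le1 .
\]
As polynomials in $z$ and $\bar z$, both $x$ and $y$ have coefficients of total modulus $1$. By the Chebyshev recurrence, $\mathcal T_a(x)\mathcal T_b(y)$ has coefficients of total modulus at most $3^{a+b}$. The densities for $\mu$ and $\hat\mu$ therefore differ by at most $8\eta\,9^{L+1}$. So the two smoothed measures are within total variation distance $4\eta\,9^{L+1}$. The square has squared diameter $8$, and hence
\[
W_2(\mu,\hat\mu)\le\frac{2\sqrt2\,\pi}{L+2}+\sqrt{32\,\eta\,9^{L+1}}
\le\frac{107}{1+k\gamma}+24\,e^{-0.075\,k\gamma}\le\frac{240}{1+k\gamma}.
\]
Thus $d(\hat\lambda,\lambda(A))\le240\rho/(1+k\gamma)$ with probability tending to one uniformly. The loss is bounded, so the risk bound follows. \qed

\paragraph{Proof of Proposition~\ref{prop:commute}}
If $AG=GA$, the two matrices have a common orthonormal eigenbasis in $\mathbb C^n$. The second family in~\eqref{eq:moments} then gives the exact moments of a measure $\nu$ with
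\[
(1-\eta)^2\mu_A\le\nu\le(1+\eta)^2\mu_A,\qquad\eta=\eta_{k'} .
\]
By Lemma~\ref{lem:fit}, its normalization $\bar\nu$ can be estimated uniformly consistently. We have $\bar\nu\ge\big(\frac{1-\eta}{1+\eta}\big)^2\mu_A\ge(1-4\eta)\mu_A$. So at most mass $4\eta$ has to be moved, and $W_2(\bar\nu,\mu_A)\le4\rho\sqrt\eta$. Returning an $n$-point empirical measure nearest to the estimate at most doubles the error. \qed

\section{Proof of the clustering theorem}\label{app:cluster}

Write $\eta=\eta_k$, and note that $\Delta_k^2=4\rho^2\cdot2\eta/(1+\eta)$. Since the number of series is fixed, resolvability follows from a uniformly consistent test for one pair.

\paragraph{Symmetric class, $\Delta>\Delta_k$}
Say that a probability measure $\mu$ on $[-\rho,\rho]$ \emph{explains} $\nu$ if $(1-\eta)\mu\le\nu\le(1+\eta)\mu$. Let $\mathcal K_0$ be the set of pairs $(\nu_1,\nu_2)$ explained by one common $\mu$. Let $\mathcal K_1$ be the set of pairs explained by some $\mu_1$ and $\mu_2$ with $W_2(\mu_1,\mu_2)\ge\Delta$. Both sets are weakly compact.

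They are also disjoint. For a pair in both sets,
\[
\mu_i\ge\frac{\nu_i}{1+\eta}\ge\frac{1-\eta}{1+\eta}\,\mu\qquad(i=1,2).
\]
So $\mu_1$ and $\mu_2$ share all but mass $2\eta/(1+\eta)$. This gives $W_2(\mu_1,\mu_2)\le\Delta_k$, a contradiction.

The two sets are therefore at positive distance. By~\eqref{eq:sandwich}, the true pair lies in $\mathcal K_0$ if the spectra are equal, and in $\mathcal K_1$ otherwise. Choosing the set nearer to $(\hat\nu_1,\hat\nu_2)$ is a uniformly consistent test.

\paragraph{Symmetric class, $\Delta<\Delta_k$}
Apply Lemma~\ref{lem:flip} with $p=1/2$ and $t=\eta/(1+\eta)$. The laws
\[
\PP_{A,G}\otimes\PP_{-A,G}\qquad\text{and}\qquad\PP_{A',G'}\otimes\PP_{-A',G'}
\]
are at total variation distance $o(1)$. Under the first, the two spectra are equal. Under the second, as $n\to\infty$ and then $\delta\to0$, their squared distance tends to $W_2(\mu_{1/2+t},\mu_{1/2-t})^2=8\rho^2t=\Delta_k^2$. For small $\delta$ and large $n$, both laws satisfy the promise, and they require different answers. So every procedure errs with probability at least $1/2-o(1)$ under one of them.

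\paragraph{Normal class}
Let $\epsilon=240\rho/(1+k\gamma)$. The estimator of Appendix~\ref{app:complex-upper} has error at most $\epsilon$ with probability tending to one. If $\Delta>4\epsilon$, it suffices to group two series exactly when their estimates are within $2\epsilon$.

For the lower bound, take the pairs of Theorem~\ref{thm:hide} with $r=\lceil11k\gamma\rceil+3$. The laws $\PP_{A,G}\otimes\PP_{A,G}$ and $\PP_{A,G}\otimes\PP_{A',G'}$ are at total variation distance $o(1)$. The spectra are equal under the first, and at distance at least $\rho/(88(1+k\gamma))-o(1)$ under the second. \qed

\end{document}
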